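# Group Privacy With Adaptively Chosen Edits: A Quartic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Participation privacy protects one insertion or deletion in an adaptively chosen stream. We ask what it implies for two adaptively chosen streams at edit distance $k$. For $\varepsilon\le 1/k$, classical group privacy would turn $(\varepsilon,\delta)$ into $(k\varepsilon,O(k\delta))$. Its proof needs intermediate streams, however, and these cannot always be produced online. We show that the correct bound is $(k\varepsilon,\widetilde\Theta(k^4)\,\delta)$. The upper bound holds for every mechanism, horizon and finite alphabet. The lower bound is robust: relaxing $k\varepsilon$ to $(1+\eta)k\varepsilon$ still requires the additive term $\widetilde\Omega(\eta^{-3})\,k\delta$. For two edits we find the exact bound, whose additive term is twice the classical one.

## 1 Introduction

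A learner that publishes intermediate models influences the data it later receives, so its privacy must hold against adaptively chosen inputs [JRSS23]. Chan, Shi, Zhao and Zhou [CSZZ26] combine this requirement with *edit adjacency*: neighboring streams differ by one inserted or deleted event, which shifts everything after it.

A guarantee for one change is normally extended to $k$ changes by group privacy. One connects the two inputs by a chain of neighbors and obtains
$$\Big(k\varepsilon,\ \delta\sum_{j<k}e^{j\varepsilon}\Big)\text{-DP}.\tag{1}$$
Chan et al. use (1) for multiple edits. They prove it for an adaptive adversary that submits the $k-1$ intermediate streams together with the two endpoints. Under Hamming adjacency this is no restriction, because the $j$-th intermediate stream can adopt the first $j$ discrepancies as they arrive.

Under edit adjacency it is a real restriction. Suppose the streams begin with $f_1f_2$ and $g_1g_2$. If the $g$'s turn out to be the extra events, the intermediate stream must begin with a $g$. If the $f$'s do, it must begin with an $f$. An adaptive adversary can decide after seeing the mechanism's outputs, and with repeated items it can postpone such decisions indefinitely. Guessing them all costs a factor exponential in $k$. We determine what group privacy gives when the adversary promises only that its two streams are within $k$ edits.

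**Contributions.**

- **Group privacy without a supplied alignment.** Every adaptive one-edit guarantee extends to $k$ edits, with the classical $k\varepsilon$ and at most $6k^3$ times the classical additive term.
- **A matching lower bound.** For $\varepsilon\le1/k$, the factor $k^3$ is necessary up to logarithms. An unbounded factor remains necessary at $(1+o(1))k\varepsilon$.
- **The exact bound for two edits.** It is $(2\varepsilon,2(1+e^\varepsilon)\delta)$, and it is attained by removing two users from a stream of distinct items.

**Results and organization.** Section 2 fixes the model and Section 3 states the theorems. Section 4 proves the upper bound and derives the lower bound from a hard distribution on pairs of streams. Section 5 treats two edits. Appendices A–C construct and analyze the hard distribution.

### 1.1 Related Work

**Edit-Neighboring Streams.** The closest result is the multi-hop bound of [CSZZ26]. It is correct for the adversaries it formally covers, and the main theorem there uses only its Hamming case. Andersson et al. [ACHS26] independently introduced a related adjacency and studied the error of continual counting. We know of no earlier adaptive group privacy theorem under an edit-distance promise alone.

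**Adaptive Streams.** For fixed inputs, (1) is standard [DMNS06, Vad17]. Denisov et al. [DMRST22] show that pure DP is unaffected by adaptive inputs, so our question arises only for $\delta>0$. They also use a random challenge to separate adaptive from non-adaptive approximate DP, and our random labels play a similar role. Bun, Gaboardi and Wagaman [BGW26] separate the accuracy achievable in the two models. Our separation is between two *adaptive* games, which differ only in their verification function in the sense of [HSV24].

**Piecewise Guessing.** Guessing only what each hybrid needs is the method of Jafargholi et al. [JKKKPW17]. Kamath et al. [KKPW21] prove limits on such reductions for cryptographic games on graphs. Our guesses name furthest-reaching points of the edit-distance table [Ukk85, Mye86, LV88]. What is new here is a causal ordering of the edits that needs only three such points, and a family of streams on which three predictions are unavoidable.

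## 2 Setting and Preliminaries

**Streams and Edit Adjacency.** Fix a finite alphabet $\Sigma$ and a horizon $T$. For sequences of equal length, write $x\sim_k x'$ if they are prefixes of infinite streams that differ by at most $k$ insertions and deletions. The relation $\sim_1$ is the adjacency of [CSZZ26]. A step to a distinct neighbor either deletes a symbol and appends one at the end, or inserts a symbol and drops the last. A *chain* of length $m$ is a sequence $z_0\sim_1\dots\sim_1z_m$ in $\Sigma^T$.

**Differential Privacy for $k$ Edits.** A mechanism draws a secret seed, releases $v_0$, and releases $v_t$ after its $t$-th input. As in [CSZZ26], all spaces are finite. In round $t$, the adversary sees the earlier releases and submits $(x[t],x'[t])$. The game stops unless $x[1..t]\sim_kx'[1..t]$. The mechanism receives $x$ in one branch and $x'$ in the other. It is *$(\varepsilon,\delta)$-DP for $k$ edits* if, for every adversary, the two views are $(\varepsilon,\delta)$-indistinguishable.

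It suffices to consider deterministic adversaries that play legally through round $T$. Indeed, randomized adversaries are mixtures, every legal pair has a legal extension, and stopping early is post-processing.

**Online Streams and Edges.** Write $w=(x,x')$. An *online stream* is a map $w\mapsto z\in\Sigma^T$ in which $z[t]$ depends only on $w[1..t]$. An *online edge* is an ordered pair of online streams that are neighbors for every $w$. Any pair of online streams can be repaired into an online edge: follow it while it is legal, and then continue legally. The repair changes nothing on those $w$ for which the two streams were already neighbors.

## 3 Overview

**Theorem 3.1 (Adaptive Group Privacy).** *A mechanism that is $(\varepsilon,\delta)$-DP for one edit is*
$$\Big(k\varepsilon,\ 6k^3\,\delta\sum_{j<k}e^{j\varepsilon}\Big)\text{-DP for }k\text{ edits}.$$

**Theorem 3.2 (The Loss Is Necessary).** *There are constants $c,\eta_0>0$ such that the following holds. Let $1/k\le\eta\le\eta_0$, $0<\varepsilon\le1/k$ and $0<\delta\le\eta^4\varepsilon^2$. Then some mechanism is $(\varepsilon,\delta)$-DP for one edit, but is $((1+\eta)k\varepsilon,\delta')$-DP for $k$ edits only if*
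$$\delta'\ \ge\ \frac{c\,k\delta}{\eta^3\log^6(1/\eta)}.$$

Take $\eta=1/k$. For large $k$, $\varepsilon\le1/k$ and small $\delta$, the best general additive term at level $k\varepsilon$ then lies between $ck^4\delta/\log^6k$ and $17k^4\delta$.

*Proof idea.* The intermediate streams need not form a single online chain. It is enough that each link of some chain, chosen in hindsight, belongs to a small family of online edges. A hybrid that switches from one stream to the other must guess how they are aligned at the switch, which costs a factor $O(k)$. One switch is not enough, because the hybrid may then run ahead of both streams. Three switches are enough.

For the lower bound, we build streams whose alignment is uncertain throughout and which alternately overtake each other. Along any nearly shortest chain, $\Omega(k)$ members must either run ahead of both streams or predict the alignment at three independent places.

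**Calibration.** For a $k$-edit target $(\varepsilon,\delta)$ with $\varepsilon\le1$, the one-edit budget $(\varepsilon/k,\delta/(17k^4))$ suffices. A cost of order $\varepsilon^{-1}\log(1/\delta)$, such as the bin size in [CSZZ26], becomes $O((k/\varepsilon)\log(k/\delta))$. This is the same order that (1) would suggest.

**Scope Boundary.** Theorem 3.2 limits what can be deduced from the one-edit parameters alone. Particular mechanisms may do better. Its streams contain repeated items, and we have not optimized its constants.

## 4 Ingredients: Online Hybrids and Announcing Mechanisms

### 4.1 Families of Online Edges

Families $F_0,\dots,F_{m-1}$ of online edges *cover distance $k$* if every pair $x\sim_kx'$ has a chain $x=z_0,\dots,z_{m'}=x'$, with $m'\le m$, in which $(z_j,z_{j+1})$ is the value at $(x,x')$ of some edge in $F_j$.

**Lemma 4.1 (Hybrids Chosen in Hindsight).** *If $F_0,\dots,F_{m-1}$ cover distance $k$, then $(\varepsilon,\delta)$-DP for one edit implies $(m\varepsilon,\delta\sum_j|F_j|e^{j\varepsilon})$-DP for $k$ edits.*

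*Proof.* Let $P(v\mid z)$ be the probability of transcript $v$ on the fixed input $z$. If the input is a causal function $z(v)$ of the releases, then $v$ has probability $P(v\mid z(v))$, because the same seeds produce it.

Fix a $k$-edit adversary, and let $w(v)=(x,x')$ be the pair it submits on transcript $v$. Composing it with an online edge $(z,z')$ gives a legal one-edit adversary. Hence, evaluating all streams at $w(v)$,
$$\sum_v\big(P(v\mid z)-e^\varepsilon P(v\mid z')\big)_+\le\delta.$$
For each $v$, telescoping along the chain for $w(v)$ gives
$$\big(P(v\mid x)-e^{m\varepsilon}P(v\mid x')\big)_+\le\sum_je^{j\varepsilon}\sum_{(z,z')\in F_j}\big(P(v\mid z)-e^\varepsilon P(v\mid z')\big)_+ .$$
Sum over $v$. Swapping the adversary's two streams gives the other direction. ∎

### 4.2 Three Guesses Suffice

Let $D(i,j)$ be the insertion/deletion distance between $x[1..i]$ and $x'[1..j]$. It is the least cost of a path from $(0,0)$ to $(i,j)$, where an insertion $(0,1)$ or a deletion $(1,0)$ costs one, and a step $(1,1)$ matching equal symbols is free.

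Appending one symbol to each string lengthens a longest common subsequence by at most one, so $D(i+1,j+1)\ge D(i,j)$. Call $(i,j)$ a *corner* if $i,j<T$ and this inequality is strict. Its *label* is $(j-i,D(i,j))$. By monotonicity, each label names at most one corner. That corner can be recognized at time $\max(i,j)+1$.

For $x\sim_kx'$, let $m\le k$ be the minimum of $D$ on the boundary $\max(i,j)=T$. The next lemma is the usual greedy property of edit distance.

**Lemma 4.2.** *Some path of cost $m$ to the boundary starts every edit at a corner.*

*Proof.* Stop paths at their first boundary point. Among optimal paths, maximize lexicographically the values of $i+j$ at which the last edit, the second-last edit, and so on, begin. Suppose an edit starts at a non-corner $Z$. By symmetry it is an insertion, the first of $r\ge1$ consecutive ones from $Z$.

Going through $Z+(1,1)$ reaches $Z+(1,r)$ at cost $D(Z)+r-1$. By optimality, the run can therefore neither end the path nor be followed by a deletion. So it is followed by a match. Rerouting through $Z+(1,1)$ now postpones the run, without changing the cost or the later edits. This contradicts the choice of path. ∎

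**Lemma 4.3 (Causal Ordering of Edits).** *Distance $k$ is covered by $k$ families, each of size at most $6k^3$.*

*Proof.* If $m=0$, then $x=x'$. Otherwise, number the edits of the path in Lemma 4.2 by $0,\dots,m-1$. Edit $d$ starts at a corner with label $(s_d,d)$. When $s_d=0$, write this corner as $(\alpha_d,\alpha_d)$. Put $\alpha_m=T$, and for these indices define
$$H_d=x'[1..\alpha_d]\;x[\alpha_d+1..T].$$
Then $H_0=x$ and $H_m=x'$. Between consecutive such indices $a<b$, the path stays on one side of the main diagonal. We connect $H_a$ to $H_b$ as follows, truncating all concatenations to length $T$.

*Case 1: $j\ge i$ on this part of the path.* To its point $(i,j)$ assign
$$z(i,j)=x'[1..j]\;x[i+1..T].$$
Matches leave this stream unchanged, and edits replace it by a neighbor. It starts as $H_a$ and ends as $H_b$. Edit $d$ gives link $d$ of the chain.

*Case 2: $i\ge j$ on this part of the path.* Assign instead
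$$z(i,j)=H_a[1..i]\;H_b[j+1..T].$$
At a match, $H_a[i+1]=x[i+1]=x'[j+1]=H_b[j+1]$, so again only edits change the stream. It starts as $H_b$ and ends as $H_a$. We traverse these links in reverse, so edit $d$ gives link $a+b-1-d$.

Each splice above follows one stream at least until a labelled corner is recognized, and then follows another with a nonnegative delay. Once its labels are fixed, it is therefore an online stream. If the corner never appears, it follows the first stream throughout.

Fix a position in the chain. In Case 1, the link is specified by $s_d$ and the kind of edit, giving at most $2k$ choices. In Case 2, it is specified by $a$, $b$, whether $b=m$, $s_d$, and the kind of edit. This gives at most $4k^3$ choices. ∎

*Remark (Trading $\varepsilon$ for $\delta$).* For any symbol $\star$, one can instead pass through the streams $\star^jx$, then $\star^kx'[1..j]\,x[i+1..T]$, then $\star^jx'$. The delay of $k$ makes every splice causal, so each link needs at most one label. For $\varepsilon\le1/k$ this gives $(3k\varepsilon,O(k^2\delta))$-DP.

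### 4.3 Three Guesses Are Necessary

The following lemma is proved in Appendices A–C.

**Lemma 4.4 (Hard Distribution).** *There is a constant $\eta_0\in(0,1/3)$ such that the following holds for $1/k\le\eta\le\eta_0$ and $h=\lceil2\eta k\rceil$. There are a finite alphabet, a horizon, a distribution on pairs $w=(x,x')$ with $x\sim_kx'$, sets $B_w$ of "bad" streams, and numbers*
$$k/177\le r\le k,\qquad \eta^3\le p=O\big(\eta^3\log^6(1/\eta)\big),$$
*with these properties.*

- **(P1)** *Every online stream lies in $B_w$ with probability at most $p$.*
- **(P2)** *Every chain from $x$ to $x'$ has length at least $k$. If its length is at most $k+h$, then at least $r$ of its interior members lie in $B_w$.*

An *announcing mechanism* turns such a distribution into a counterexample. It draws $w$ and publishes $w[t]$ just before round $t$. After receiving its whole input $z$, it publishes a bit that equals $1$ with probability $q_w(z)\le1-e^{-\varepsilon}$.

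A deterministic one-edit adversary against this mechanism is an online edge. The bit $0$ always has probability at least $e^{-\varepsilon}$, so it causes no violation. The mechanism is therefore $(\varepsilon,\delta)$-DP for one edit provided that
$$\mathbb E_w\big(q_w(z)-e^\varepsilon q_w(z')\big)_+\le\delta\quad\text{for every online edge }(z,z').\tag{2}$$
A $k$-edit adversary can simply echo $w$. Hence $(\varepsilon',\delta')$-DP for $k$ edits requires
$$\delta'\ge\mathbb E_w\big[q_w(x)-e^{\varepsilon'}q_w(x')\big].\tag{3}$$

### 4.4 Combining the Ingredients

Theorem 3.1 follows from Lemmas 4.1 and 4.3.

*Proof of Theorem 3.2.* Take the distribution of Lemma 4.4 and put $\gamma=h\varepsilon/r$. Give a chain $x'=z_0,\dots,z_m=z$ the weight $\sum_{j=1}^m(\varepsilon+\gamma\mathbf 1[z_j\in B_w])$. Let $\phi_w(z)$ be the least such weight, capped at $(k+h)\varepsilon$. Then $\phi_w(x')=0$, and (P2) gives $\phi_w(x)=(k+h)\varepsilon$. Define
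$$q_w(z)=\theta\,e^{\phi_w(z)-(k+h)\varepsilon},\qquad\theta=\frac{\delta}{p\gamma}.$$
The bounds on $\delta,r,p,h$ give $\theta\le\varepsilon/2\le1-e^{-\varepsilon}$.

Neighbors satisfy $\phi_w(z)\le\phi_w(z')+\varepsilon+\gamma\mathbf 1[z\in B_w]$, so
$$q_w(z)-e^\varepsilon q_w(z')\le\theta\gamma\,\mathbf 1[z\in B_w].$$
By (P1), condition (2) holds. Finally, $h-\eta k\ge h/2$ and $h\varepsilon\le1$, so (3) gives
$$\delta'\ge\theta\big(1-e^{-h\varepsilon/2}\big)\ge\frac{\theta h\varepsilon}4=\frac{r\delta}{4p}.\qquad∎$$

## 5 Instantiation: The Exact Bound for Two Edits

**Proposition 5.1.** *A mechanism that is $(\varepsilon,\delta)$-DP for one edit is $(2\varepsilon,2(1+e^\varepsilon)\delta)$-DP for two edits. For every $\varepsilon>0$ and all sufficiently small $\delta$, this additive term is optimal, even if neither stream repeats an item.*

*Proof.* Let $\alpha$ be the length of the longest common prefix. Consider the online streams
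$$z^+=x'[1..\alpha+1]\,x[\alpha+1..T],\qquad z^-=x[1..\alpha+1]\,x'[\alpha+1..T],$$
truncated to length $T$. If $m=2$, one of them is the middle of the chain in Lemma 4.3. If $m\le1$, one of them equals $x$ or $x'$. Apply Lemma 4.1 to the repaired families $F_0=\{(x,z^\pm)\}$ and $F_1=\{(z^\pm,x')\}$.

For optimality, let $T=4$ and draw $w$ uniformly from
$$w^+=(f_1f_2f_3f_4,\ g_1g_2f_1f_2),\qquad w^-=(f_1f_2g_1g_2,\ g_1g_2g_3g_4).$$
Call a common neighbor of $x$ and $x'$ a *midpoint*. Under $w^+$, the two steps must insert $g_1$ and $g_2$ at the front, so every midpoint begins with $g_1f_1$ or $g_2f_1$. Under $w^-$, every midpoint begins with $f_1g_1$ or $f_2g_1$.

Let $\rho(z)$ be the chain distance from $z$ to $x'$, capped at $2$. With $q_0=e^{-3\varepsilon}(1-e^{-\varepsilon})$, use the announcing mechanism given by
$$q_w(z)=q_0e^{\varepsilon\rho(z)}+2\delta\,\mathbf 1[z\text{ is a midpoint}]+2(1+e^\varepsilon)\delta\,\mathbf 1[z=x].$$
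For small $\delta$, we have $q_w(z)\le q_0e^{\varepsilon(\rho(z)+1)}$. The only neighbors with $q_w(z)>e^\varepsilon q_w(z')$ are then $(x,\text{midpoint})$ and $(\text{midpoint},x')$, each with excess $2\delta$.

Under $w^+$, such a pair contains a stream beginning with $g_1f_1$ or $g_2f_1$. Under $w^-$, it does not. The first two rounds of an online edge are the same under both draws, so (2) holds. Inequality (3) gives $\delta'\ge2(1+e^\varepsilon)\delta$. ∎

## 6 Conclusion

Group privacy survives an adaptively chosen alignment, but for $\varepsilon\le1/k$ its additive term grows from order $k\delta$ to order $k^4\delta$, up to logarithms. We leave open the logarithmic gap, the exact tradeoff for larger $\eta$, and the right exponent when all items are distinct.

# Appendix

## A The Hard Pair of Streams

The streams consist of phases. In each phase, $K$ relative shifts are equally good, and the next $\log_2K$ phases determine the right one.

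**Parameters.** Put $\lambda=20h$ and $N=10k$. For an integer $\ell$, put
$$K=2^\ell,\qquad n=500\ell,\qquad J=3500K\lambda,\qquad E=\ell J=7nK\lambda.$$
Choose the largest $\ell$ with $885E\le k$. If $\eta_0$ is small enough, then $\ell\ge3$, $E\ge k/3540$ and $\ell K=\Theta(1/\eta)$.

**Hidden Shifts.** Let $\beta_i$ be independent uniform bits for $\ell+1<i\le n$, and let $\beta_i=0$ otherwise. Let $c_i\in[0,K)$ have binary digits $\beta_{i+1}\cdots\beta_{i+\ell}$, most significant first. Then $c_0=c_1=c_n=0$, and
$$A_i:=K\beta_i+c_i=2c_{i-1}+\beta_{i+\ell}.\tag{4}$$

**Rails.** The letters $a_i,b_i$ form *rail $i$*. Phase $i\in[1..n]$ is a sequence of *cells* indexed by integers $t$. Cell $t$ is obtained from the word $a_ib_ia_{i+1}b_{i+1}a_{i+1}b_{i+1}$ by keeping each letter only if $t$ lies in the following range.

| Letter | Range in $x$ | Range in $x'$ |
|---|---|---|
| $a_i$ | $[-3N,2N)$ | $[-3N-K\beta_i,\ 2N-K\beta_i)$ |
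| $b_i$ | $[-3N,2N)$ | $[-3N-K\beta_i+1,\ 2N-K\beta_i+2K-1)$ |
| $a_{i+1}$ | $[-2N,3N)$ | $[-2N,\ 3N)$ |
| $b_{i+1}$ | $[-2N,3N)$ | $[-2N+K-1,\ 3N)$ |

Before phase 1, the stream $x$ also has $2K-2$ copies of $b_1$. Each rail letter then occurs equally often in the two streams, except that $x$ has $2K-2$ more copies of $b_{n+1}$.

**Markers.** Phase $i$ has letters $u_{i,j}$, for $-1\le j\le K$, placed at the ends of cells. There are two kinds.

- *Pins.* In $x$, cell $0$ receives $u_{i,K-1}\cdots u_{i,0}$. In $x'$, cell $j$ receives $u_{i,j}$ for $0\le j<K$.
- *Ballast.* In a *falling* phase, cell $0$ of $x$ also receives $J/\lambda$ copies of $u_{i,-1}$. In a *rising* phase, cell $K$ of $x'$ receives $J/\lambda$ copies of $u_{i,K}$. A *level* phase has both blocks.

The first and last $8\ell$ phases have no ballast. The other $484\ell$ phases are *active*, and are arranged as
$$7\ell\text{ falling},\ P_1,\ 14\ell\text{ rising},\ P_2,\ 21\ell\text{ falling},\ P_3,\ 28\ell\text{ rising},\ P_4,\ 14\ell\text{ falling}.$$
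Each *plateau* $P_j$ consists of $100\ell$ level phases.

**Assembly.** Replace every symbol so far by $\lambda$ consecutive copies. Put
$$k_0=\lambda\big(n(6K-4)+2K-2\big)+884E\le k,$$
and append $k-k_0$ copies of a new padding letter to $x$. The resulting strings are the *bodies*. Their lengths do not depend on the bits. Extend both to a common length $T$, each by at least $4k$ copies of a new letter $\#$.

Finally, give each letter an independent uniform label in $[1..Q]$, shared by all its occurrences. The alphabet consists of all letter–label pairs, and $Q$ is fixed in Appendix C.2.

**Lemma A.1.** $x\sim_kx'$.

*Proof.* We align the strings before the $\lambda$-fold repetition. In phase $i$, pair cell $t$ of $x$ with cell $t+c_i$ of $x'$ for $-3N<t<3N-c_i$, and match their common symbols. In these cells, the numbers of unmatched $a_i,b_i,a_{i+1},b_{i+1}$ are
$$A_i,\qquad 2K-1-A_i,\qquad 2c_i,\qquad 2(K-1-c_i).$$
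These sum to $4K-3$. The pin $u_{i,c_i}$ is matched, leaving $2K-2$ pins unmatched.

Between the paired cells of phases $i-1$ and $i$, the streams contain $(a_ib_i)^{2c_{i-1}+1}$ and $a_i(a_ib_i)^{A_i}$. By (4), these words differ by one edit. The same holds at the start of phase 1 once the initial $b_1^{2K-2}$ is deleted.

Adding the ballast and padding, the bodies differ by at most $k$ edits. Extend both by $\#^\infty$. ∎

## B Short Chains Are Rigid

Fix a chain from $x$ to $x'$ of length $m\le k+h\le2k$, with consecutive repetitions removed. We follow individual symbol occurrences, called *tokens*, along it. A token is *matched* if it survives from $x$ to $x'$. An inserted token is *temporary* if it is not in the body of $x'$.

A token moves at most one position per step. Hence appended and dropped tokens lie beyond all body tokens and can be ignored. Each unmatched body token, and each temporary token, uses a step of its own.

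**Lemma B.1 (Rigidity).** *We have $m\ge k$, and there are at most $h$ temporary tokens. The temporary tokens and the unmatched rail and pin tokens together number at most $E$. Moreover, the following hold for $2\le i\le n$.*

1. *At least $\lambda-h$ copies of $u_{i,c_i}$ are matched.*
2. *Let $z$ be a member of the chain, and let the* rank *of a token be the number of $a_i$'s before it in $z$. There are integers $\kappa,\kappa^-$ such that the non-temporary markers in $z$ have the ranks below, up to an error of $2h$.*

| Marker | Token of $x$ | Token of $x'$ |
|---|---|---|
| $u_{i,j}$ | $\kappa$ | $\kappa+\lambda(j-c_i)$ |
| $u_{i-1,j}$ | $\kappa^-$ | $\kappa^-+2\lambda(j-c_{i-1})$ |

*Here $|\kappa-\kappa^--R|\le\lambda+2h$, where $R$ is the fixed number of $a_i$'s in $x$ between the markers of phases $i-1$ and $i$.*

*Proof.* The *lag* of a letter at a matched token is its number of earlier occurrences in $x'$ minus that in $x$. Between two matched tokens, the lag changes by at most the number of intervening unmatched tokens with that letter.

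*1. Checkpoints.* Call a cell of $x$ intact if all its tokens are matched and remain contiguous in $x'$. Each unmatched token spoils at most one cell. So each phase has an intact cell with index in $[-N,-N/2]$, and another in $[N/2,N]$. Fix one of each, and call their first tokens the *checkpoints* of the phase.

The word in such a cell occurs in $x'$ only as the rail part of a full cell of the same phase. If cell $t$ is matched to cell $t+\mu$, the table of ranges gives the following lags for $a_i,b_i,a_{i+1},b_{i+1}$:
$$\lambda(\mu+K\beta_i),\quad-\lambda(2K-1-\mu-K\beta_i),\quad2\lambda\mu,\quad-2\lambda(K-1-\mu).\tag{5}$$
In particular $|\mu|\le k$. So in both streams, the markers of a phase lie between its checkpoints.

*2. Quotas.* For $i\le n$, the lags of $a_i$ and $b_i$ start and end at zero, and by (5) they differ by $\lambda(2K-1)$ at a checkpoint. Thus rail $i$ has at least $\lambda(4K-2)$ unmatched tokens. By letter counts, $b_{n+1}$ has at least $\lambda(2K-2)$.

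The pins of a phase appear in opposite orders, so only one pin letter can be matched. This leaves at least $\lambda(2K-2)$ unmatched pin tokens. All ballast and padding is unmatched.

These quotas sum to $k$. Hence $m\ge k$, and the total excess over the quotas, together with the number of temporary tokens, is at most $h$. The bound by $E$ follows from $\lambda(6nK+2K)+h\le E$.

*3. Every checkpoint of phase $i$ has $\mu=c_i$.* We use backward induction. For $i=n$, the letter $a_{n+1}$ contributes an excess of at least $4\lambda|\mu|$, so $\mu=0=c_n$.

Suppose the claim holds for phase $i\ge2$. Then $a_i$ and $b_i$ have at least $2\lambda A_i$ and $2\lambda(2K-1-A_i)$ unmatched tokens, which exhausts their quota. Since $h<2\lambda$, a checkpoint of phase $i-1$ must satisfy
$$2\mu\le A_i,\qquad 2(K-1-\mu)\le2K-1-A_i.$$
Hence $\mu=\lfloor A_i/2\rfloor=c_{i-1}$.

*4. Pins and ranks.* At most $2\lambda A_i+h$ tokens $a_i$ are unmatched. By (5), at least $2\lambda c_{i-1}$ precede the checkpoints of phase $i-1$, at least $\lambda\beta_{i+\ell}$ lie between those and the checkpoints of phase $i$, and at least $\lambda A_i$ come afterwards. These three numbers sum to $2\lambda A_i$. So at most $h$ unmatched $a_i$'s lie between the two checkpoints of either phase, and at most $\lambda+h$ lie between the outermost of the four checkpoints.

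The pin quota forces at least $\lambda-h$ matched copies of some $u_{i,j}$. The lag of $a_i$ there differs from its checkpoint value by $\lambda|j-c_i|$. This is at most $h$, so $j=c_i$.

Let $\kappa$ be the rank in $z$ of the first checkpoint of phase $i$, plus the number of $a_i$'s in $x$ from that checkpoint to the end of cell $0$. Define $\kappa^-$ likewise for phase $i-1$. From a checkpoint to a marker of its phase, the counts of $a_i$ in $z$ and in the marker's own stream differ only through at most $h$ unmatched tokens and $h$ temporary tokens. This gives the table. The same comparison between the first checkpoints of the two phases bounds $|\kappa-\kappa^--R|$. ∎

## C Short Chains Predict the Future

### C.1 Decoding a Hidden Shift

For a member $z$ of the chain, consider its markers of phase $i$ other than $u_{i,c_i}$. Let $X_i$ count those that are tokens of $x$, and let $X_i'$ count those that are tokens of $x'$. Call the phase

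- *old* if $X_i>h\ge X_i'$;
- *new* if $X_i'>h\ge X_i$;
- *undecided* otherwise.

Along the chain, $X_i$ never increases and $X_i'$ never decreases. So a new phase stays new, and an old phase was old at all earlier steps.

An active phase $i$ is *exposed* if it is undecided, or if one of phases $i-1,i$ is old and the other is new. Let $t_i$ be the last position of phase $i$ in $x$, minus $k$.

**Lemma C.1 (Exposed Phases Reveal Their Shift).** *There is a list $L_i(z)$ of at most eight integers, depending only on $z[1..t_i]$, that contains $c_i$ whenever phase $i$ is exposed in $z$.*

*Proof.* In $x$, the second checkpoint of phase $i$ is more than $3k$ positions before the end of the phase. It moves at most $2k$ positions. So $z[1..t_i]$ contains all non-temporary markers of phases $i-1$ and $i$ that are present in $z$, and it determines their ranks. The list combines the outputs of three decoders.

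*Phase $i$ is undecided.* Call a pair of integers $(c,y)$ a *center* if:

- more than $3h$ copies of $u_{i,c}$ have rank within $2h$ of $y$; and
- all but at most $h$ marker tokens $u_{i,j}$ have rank within $2h$ of $y$ or of $y+\lambda(j-c)$.

By Lemma B.1, $(c_i,\kappa)$ is a center. Suppose $(c,y)$ is a center with $c\ne c_i$. If $X_i,X_i'\le h$, there are at most $3h$ copies of $u_{i,c}$, a contradiction.

So $X_i,X_i'>h$. The first condition includes a non-temporary copy, which places $y$ within $4h$ of either $\kappa$ or $\kappa+\lambda(c-c_i)$. In the former case, every token counted by $X_i'$ misses both allowed ranks by at least $\lambda-6h>2h$. In the latter case, every token counted by $X_i$ does. Either contradicts the second condition. Thus the first coordinate of any center is $c_i$, and this decoder needs one candidate.

*Phase $i-1$ is old and phase $i$ is new.* In each phase, at least $\lambda-h$ markers follow the appropriate column of Lemma B.1, and at most $2h$ do not. So the median rank in phase $i-1$ is $\kappa^-\pm2h$. The median of $\text{rank}-\lambda j$ over the markers $u_{i,j}$ is $\kappa-\lambda c_i\pm2h$. Together with $R$, these determine $c_i$ up to $\pm(\lambda+6h)/\lambda=\pm1.3$. This leaves at most three candidates.

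*Phase $i-1$ is new and phase $i$ is old.* The analogous medians estimate $\kappa^--2\lambda c_{i-1}$ and $\kappa$. They determine $c_{i-1}$ up to $\pm0.65$. By (4), this leaves at most four candidates for $c_i$. ∎

### C.2 Bad Streams and the Proof of (P1)

A stream is *premature* if it contains a labelled letter of $x$ or $x'$ before that letter has occurred in either of them. Let $B_w$ consist of the premature streams, together with the streams $z$ such that $c_i\in L_i(z)$ for three active phases at mutual distance at least $\ell$. Put
$$p=2(8n/K)^3,\qquad r=20E,$$
and choose $Q\ge2T/p$. Since $\ell K=\Theta(1/\eta)$ and $K\le1/\eta$, these numbers satisfy the bounds in Lemma 4.4.

Let $z$ be an online stream. The label of a letter not yet seen is uniform, so $z$ is premature with probability at most $T/Q\le p/2$.

Phase $i$ ends in the two streams at positions differing by at most $k$. Hence $w[1..t_i]$, and therefore $L_i(z)$, is determined by the labels and $\beta_1,\dots,\beta_i$. Given these, $c_i$ is uniform for active $i$. So the event $c_i\in L_i(z)$ has conditional probability at most $8/K$, and it is determined once $\beta_1,\dots,\beta_{i+\ell}$ are known.

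Three such events at mutual distance at least $\ell$ therefore have joint probability at most $(8/K)^3$. A union bound over triples proves (P1).

### C.3 The Proof of (P2)

Lemma B.1 gives the length bound. Suppose that the fixed chain has fewer than $20E$ bad interior members. Call a member *good* if it is not bad.

**Step 1: the shape of a good member.** For a member $z$, let $d_i$ be the number of ballast tokens of $x'$ present in $z$, minus the number of ballast tokens of $x$ missing from $z$, over phases $1,\dots,i$. Let $s_i$ be this quantity for $z=x'$. Then $s_0=s_n=0$, and $s$ equals
$$-7E,\quad 7E,\quad-14E,\quad14E\qquad\text{on }P_1,P_2,P_3,P_4.$$
It is monotone on each of the remaining stretches.

Let $z$ be good and let $i\ge2$. Relative to its position in $x$, a matched pin of phase $i$ is displaced by $d_i\pm(E+J)$ in $z$, and by $s_i\pm(E+J)$ in $x'$. In each of $x$ and $x'$, it is within $\lambda$ of the first occurrence of its letter. Since $z$ is not premature and $2J+\lambda\le E$,
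$$d_i\ge\min(0,s_i)-3E.\tag{6}$$

By Lemma C.1, the exposed phases of $z$ can be covered by two *windows* of $\ell$ consecutive phases. The remaining active phases form at most three runs, each entirely old or entirely new. Choose $G\subseteq[1..n]$, an interval or the complement of one, that contains the new runs and avoids the old runs. Put
$$g_i=\sum_{j\le i,\ j\in G}(s_j-s_{j-1}).$$
A phase adds at most $J$ to $d-g$ if it lies in a window, and at most $h$ otherwise. Since $nh\le E$, we get $d_i\le g_i+3E$. Also $g_i\le42E$, because $g_i$ is a signed sum of at most three values of $s$. With (6), this gives
$$g_i\ge\min(0,s_i)-6E,\qquad-17E\le d_i\le45E.\tag{7}$$

Evaluating the first inequality at $n$ and at points of $(u,v]$ yields two rules.

- **(I)** If $G=(u,v]$, then $s_u\le s_v+6E$. If $(u,v]$ also contains a phase with $s_i\le0$, then $s_u\le6E$.
- **(C)** If $G^c=(u,v]$, then $s_v\le s_u+6E$. If $(u,v]$ also contains a phase with $s_i\ge0$, then $s_u\ge-6E$.

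**Step 2: each plateau is split at some good step.** Along the chain, the number of ballast tokens of $x$ missing from $P_j$ rises from $0$ to $100E$ in unit steps. So at some step $\tau_j$, the member is good and this number lies in $[70E,90E]$.

At least $10E$ of these tokens remain, so at least $(10E-nh)/J\ge9\ell$ phases of $P_j$ have $X_i>h$. At most $2\ell$ of them are undecided. Hence more than $2\ell$ phases of $P_j$ are old.

More than $2\ell$ are also new. Otherwise, at most $4\ell$ phases of $P_j$ would have $X_i'>h$, so at most $4E+nh\le5E$ ballast tokens of $x'$ would be present there. Then $d$ would fall by at least $65E$ across $P_j$, whereas (7) allows only $62E$.

Write $G_j$ for the set $G$ at step $\tau_j$. Types change monotonically, and the windows at any good step cover at most $2\ell$ phases. Therefore
$$\tau_i\le\tau_j\quad\Longrightarrow\quad G_j\text{ meets }P_i\ \text{ and }\ G_i^c\text{ meets }P_j.\tag{8}$$
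In particular, both $G_j$ and its complement meet $P_j$. So one of the endpoints $u,v$ describing $G_j$ lies in $P_j$.

**Step 3: no order of the four steps is possible.**

*(a) Either $\tau_3<\min(\tau_1,\tau_2)$ or $\tau_4<\tau_3$.* If $G_3=(u,v]$, then (I) gives $s_u\le-8E$. So $u$ comes after $P_2$, and $G_3$ misses $P_1$ and $P_2$. If $G_3^c=(u,v]$, then (C) gives $s_v\le-8E$. So $v$ comes before $P_4$, and $G_3^c$ misses $P_4$. In both cases, apply (8).

*(b) If $\tau_4<\tau_3$, then $\tau_4<\min(\tau_1,\tau_2)$.* Here $G_4^c$ meets $P_3$ and $P_4$. If $G_4^c=(u,v]$, then $s_u\le7E$ and $v\in P_4$, contradicting (C). So $G_4$ is an interval that meets $P_4$ and omits a phase of $P_3$. It misses $P_1$ and $P_2$, and (8) applies.

By (a) and (b), some $j\in\{3,4\}$ has $\tau_j<\min(\tau_1,\tau_2)$.

*(c) The order $\tau_j<\tau_1\le\tau_2$ is impossible.* The set $G_1$ meets $P_1$ and $P_j$ but omits a phase of $P_2$. So $G_1^c=(u,v]$ meets $P_2$ and has $u\in P_1$. Then $s_u=-7E$, contradicting (C).

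*(d) The order $\tau_j<\tau_2<\tau_1$ is impossible.* The set $G_2$ meets $P_2$ and $P_j$, and its complement meets $P_1$ and $P_2$. If $G_2=(u,v]$, then $u\in P_2$ and the interval meets $P_3$, contradicting (I). If $G_2^c=(u,v]$, then $s_u\le0$ and $v\in P_2$, contradicting (C).

Hence at least $20E=r$ interior members are bad. This proves (P2) and completes the proof of Lemma 4.4. ∎
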